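# A 74-approximation algorithm for $k$-median with matroid lower bounds and an extension to $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many clustering tasks every cluster must be rich enough. It may need a minimum number of clients from each of many color classes, or clients of $\ell$ different colors. Buchem, Ettmayr, Rosado, and Wiese gave a constant-factor approximation under such *generalized lower bounds* when the objective is the sum of radii. For $k$-median and facility location, constant factors were, to our knowledge, known only for lower bounds on the number of clients.

We give a deterministic polynomial-time $74$-approximation algorithm for metric $k$-median with opening costs in which every cluster must contain a base of a given matroid. The matroid is arbitrary, but it is the same for all centers. This covers both examples above, with any number of colors. Even for uniform cardinality bounds, the ratio is below the known ratios of $82.6$ for facility location and $168$ for $k$-median. The algorithm rests on a new family of valid inequalities, obtained by truncating dual prices with a Lipschitz function.

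We extend the result to a constant factor for $k$-means and for every fixed integer power of the distances. Finally, we show that center-dependent color bounds and weighted bounds admit no constant factor unless $\mathsf P=\mathsf{NP}$, and that the version with outliers is at least as hard as uniform capacitated $k$-median with polynomially bounded distances.

## 1 Introduction.

Clustering groups the points of a metric space so that each point is close to the center of its group. Often not every group is acceptable. If only summaries of the clusters are published, each cluster should contain many individuals, and also several different values of a sensitive attribute [17]. If the clusters are teams or districts, each may need a minimum number of members of every type.

Buchem, Ettmayr, Rosado, and Wiese [4] model such requirements by *generalized lower bounds*: each center has a family of allowed client sets that is closed under taking supersets. They obtain a $(3.5+\epsilon)$-approximation for the sum of radii. For that objective, a ball may take all clients inside it at no extra cost, so it suffices to know the smallest allowed ball around each center.

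This paper asks how much of this generality survives for $k$-median and $k$-means. Here every client pays its own distance. Clusters then compete for scarce clients, and merging two competing clusters can be far too expensive.

Formally, in $k$-**Median with Matroid Lower Bounds** we are given clients $X$ and possible centers $F$ in a metric space with distances $d$, where distinct points may have distance $0$. We are also given opening costs $o_f\ge0$, an integer $k\ge1$, and an independence oracle for a matroid $M$ on $X$ of rank $L\ge 1$. A solution consists of a set $S\subseteq F$ with $|S|\le k$ and an assignment $\sigma:X\to S$ such that $\sigma^{-1}(f)$ contains a base of $M$ for every $f\in S$. We minimize
$$\sum_{f\in S}o_f+\sum_{j\in X}d(j,\sigma(j)).$$
In the version with *exponent* $p$, the distances in the objective are raised to the power $p$. The case $p=2$ is $k$-means, and the case $p=1$, $k=|F|$ is facility location.

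Uniform matroids give cardinality bounds, and partition matroids give a lower bound for each color. Truncated partition matroids require $\ell$ different colors. Transversal matroids require distinct qualified clients for a list of roles, and linear matroids require feature vectors of full rank.

For a uniform cardinality bound, Svitkina [21] gave the first constant factor for facility location. Ahmadian and Swamy [1] improved it to $82.6$, and Han, Hao, Wu, and Zhang [12] obtained $168$ for $k$-median. For lower bounds on several colors, we know of no earlier constant factor in polynomial time.

### 1.1 Our contribution.

Our main result is a $74$-approximation algorithm for $k$-Median with Matroid Lower Bounds (Theorem 7). It violates neither $k$ nor the lower bounds, and its ratio does not depend on the matroid. For every fixed integer exponent we obtain a constant factor (Theorem 11).

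| | at least $L$ clients | a base of any matroid |
|---|---|---|
| facility location | **74** (82.6 [1]) | **74** |
| $k$-median | **74** (168 [12]) | **74** |
| $k$-means | **O(1)** | **O(1)** |

*Table 1: Our ratios when all centers have the same lower bound. The best published ratios that we know are in parentheses.*

The algorithms in [1, 21] first build clusters that hold a constant fraction of the required number of clients. Then they move the missing clients with a capacitated facility location algorithm. This uses that all clients are interchangeable, which fails for colors.

We work with a linear program (LP) instead. The natural LP has an unbounded integrality gap. Take two sites at distance $1$ with $L-1$ clients each, and require $L$ clients per cluster. The LP closes a $1/L$-fraction of each site and pays less than $2$, whereas every solution pays $L-1$.

Our inequalities exclude this behavior. We let a cluster leave elements of its base missing at a penalty. The penalty is the distance within which the LP closes a quarter of a cluster in total. We then compute an optimal solution with these penalties. Its cost is a lower bound for every true solution, up to the cost of those clusters near which the true solution closes something. This is a linear inequality, and if it is violated, we add it to the LP.

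If it holds, we close a set of clusters that depends only on the LP solution and not on the matroid. It remains to show that the other clusters can get disjoint bases cheaply. We split an arbitrary vector of dual prices at a Lipschitz threshold. The penalized solution pays for the lower part, and the LP pays for the upper part. In this way we never have to exchange matroid elements explicitly.

For $k$-means, a missing element can be passed along a chain of clusters much more cheaply than in one step. We therefore measure the penalties in a shortest-path metric and prove a routing lemma which ensures that no cluster relays too much.

Our results do not cover the whole model of [4], and they do not allow outliers. Appendix A shows that the first restriction is unavoidable unless $\mathsf P=\mathsf{NP}$, and relates the second to capacitated $k$-median.

### 1.2 Other related work.

Lower-bounded facility location was introduced in [11, 13], with algorithms that violate the bounds. Li [16] gave a constant factor for center-dependent cardinality bounds, a setting incomparable to ours. Arutyunova and Schmidt [3] gave constant factors for relaxed versions of lower-bounded $k$-means. For the maximum radius, Rösner and Schmidt [18] treated lower bounds for each color, and Li, Yi, and Zhang [14] treated a diversity constraint. The sum of radii without lower bounds now has a PTAS [9].

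We use several known ideas. The round-or-cut method goes back to Carr et al. [5], and it was applied to capacities by An, Singh, and Svensson [2] and by Li [15]. In particular, the inequalities in [2] are also indexed by partial assignments. Our choice of representatives follows Charikar et al. [6], their pairing follows Charikar and Li [7], and serving a sorted block from its predecessor follows Shmoys and Tardos [20].

## 2 74-approximation algorithm for $k$-median.

By scaling, we assume that all distances and opening costs are integers. For $A\subseteq X$ we write $d(i,A):=\sum_{j\in A}d(i,j)$ and $\alpha(A):=\sum_{j\in A}\alpha_j$, and we let $a^+:=\max\{a,0\}$. Let $Q$ be the convex hull of the incidence vectors of the bases of $M$. For an integer guess $\Gamma\ge 0$ of $\mathtt{OPT}$, consider

$$
(P)\qquad
\begin{aligned}
\textstyle\sum_f o_fy_f+\sum_{f,j}d(f,j)x_{fj}&\le\Gamma, &\qquad \textstyle\sum_f y_f&\le k,\\
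\textstyle\sum_f x_{fj}&=1\quad\forall j, & z_f&\in y_f\cdot Q\quad\forall f,\\
0\le z_{fj}\le x_{fj}&\le y_f\le1\quad\forall f,j.
\end{aligned}
$$

Here $z_f=(z_{fj})_{j\in X}$. A solution of cost at most $\Gamma$ yields an *integral point* of $(P)$, in which $z_f$ marks one base in the cluster of $f$. We can separate over $(P)$ in polynomial time by submodular function minimization [10].

Fix a point $(x,y,z)$ of $(P)$. We will either round it or separate it from all integral points.

Let $c_j:=\sum_f d(f,j)x_{fj}$. We scan the clients by non-decreasing $c_j$ and build a set $R\subseteq X$ of *representatives*. If some $i\in R$ has $d(i,j)\le22c_j$, then one such $i$ represents $j$. Otherwise $j$ joins $R$ and represents itself. Hence $d(i,i')>22\max\{c_i,c_{i'}\}$ for distinct $i,i'\in R$.

For $i\in R$, let $n_i$ be the number of clients it represents. Let $\Delta_i$ be its distance to the nearest other representative, with $\Delta_i=\infty$ if $|R|=1$. Define
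$$F_i:=\{f\in F:d(i,f)<\Delta_i/2\},\qquad \delta_i:=\sum_{f\notin F_i}x_{fi},$$
$$H:=\sum_{f,j}d(f,j)z_{fj}+L\sum_{i\in R}\sum_{f\in F_i}d(i,f)x_{fi}.$$
The sets $F_i$ are pairwise disjoint. Intuitively, $\delta_i$ is the extent to which the LP closes the cluster at $i$.

**Lemma 1.** *The following statements hold.*

1. *$\delta_i\le 1/11$ for all $i\in R$, and $|R|\le k+\delta(R)$. If $|R|\ge2$, then $\sum_i\delta_in_i\Delta_i\le2\Gamma$.*
2. *$\sum_{f\in F_i}d(i,f)x_{fi}\le(1-\delta_i)c_i$ for all $i\in R$.*
3. *$c_i\le c_j+d(i,j)/22$ for all $i\in R$ and $j\in X$.*
4. *There are vectors $b_i\in(1-\delta_i)Q$, $i\in R$, with $\sum_ib_{ij}\le1$ for all $j$ and $\sum_{i,j}d(i,j)b_{ij}\le H\le\frac{44}{21}\Gamma$.*

*Proof.* If $|R|=1$, then $\delta_i=0$. Otherwise $\delta_i\Delta_i\le2c_i$ and $\Delta_i>22c_i$, so $\delta_i\le1/11$. Every client $j$ represented by $i$ has $c_j\ge c_i$, so $\sum_in_ic_i\le\Gamma$. Also, $|R|-\delta(R)=\sum_i\sum_{f\in F_i}x_{fi}\le\sum_fy_f\le k$. This proves part 1. Part 2 holds because the centers in $F_i$ are closer to $i$ than all other centers.

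Part 3 is clear if $i$ represents $j$. If $i'\ne i$ represents $j$, then $22c_i<d(i,i')\le d(i,j)+22c_j$.

For part 4, let $b_i:=\sum_{f\in F_i,\,y_f>0}(x_{fi}/y_f)z_f$. Then $b_i\in(1-\delta_i)Q$ and $\sum_ib_{ij}\le\sum_fz_{fj}\le1$. The triangle inequality gives $\sum_{i,j} d(i,j)b_{ij}\le H$. Since $\sum_jb_{ij}=(1-\delta_i)L$, parts 2 and 3 yield
$$H\le\Gamma+\sum_{i,j}b_{ij}c_i\le2\Gamma+H/22.\qquad\square$$

Next, we define a *penalty* $\rho(j)$ for each client $j$. If $\delta(R)\ge1/4$, let
$$\rho(j):=\min\big\{r:\ \delta(\{u\in R:d(j,u)\le r\})\ge1/4\big\}.$$
Otherwise, let $\rho(j):=5\Gamma+1$. In both cases,
$$|\rho(j)-\rho(j')|\le d(j,j')\qquad\text{and}\qquad\sum_{u\in R:\,d(j,u)<\rho(j)}\delta_u<\frac14.\tag{1}$$

By weighted matroid intersection, we compute pairwise disjoint independent sets $I_i$, $i\in R$, that minimize $\sum_i\kappa_i$, where
$$\kappa_i:=d(i,I_i)+\rho(i)\,(L-|I_i|).$$
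Our new inequality is
$$H\ \ge\ \sum_{i\in R}\kappa_i\Big(1-2\sum_{u\in R:\,d(i,u)<\rho(i)}\delta_u\Big).\tag{2}$$
In it, we regard $R$, the sets $F_i$, and the numbers $\rho(i),\kappa_i$ as constants. Then $H$ and the $\delta_u$ are linear functions of the LP variables. We prove the following lemma in Subsection 2.1.

**Lemma 2.** *Every integral point of $(P)$ satisfies (2).*

If our point violates (2), we have found a separating inequality. Otherwise, (1) gives
$$\sum_{i\in R}\kappa_i\le2H.\tag{3}$$
In this case we close a set of representatives with the following structure.

**Definition 3.** A set $T\subseteq R$ together with a map $t:R\to T$ is a *structured closing* if

- **SC1.** $d(i,t(i))\le4\rho(i)$ for every $i\in R$,
- **SC2.** $\delta(t^{-1}(u))\le1$ for every $u\in T$,
- **SC3.** every $u\in T$ is within distance $2\Delta_u$ of some point of $R\setminus T$, and
- **SC4.** $\sum_{u\in T}n_u\Delta_u\le10.2\,\Gamma$.

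We prove the next lemma in Subsection 2.2.

**Lemma 4.** *If $\delta(R)\ge1/4$, we can compute a structured closing in polynomial time.*

The following two lemmas are proved in Subsection 2.3.

**Lemma 5.** *For every structured closing there are pairwise disjoint bases $B_i$, $i\in R\setminus T$, with $\sum_i d(i,B_i)\le4\sum_{i\in R}\kappa_i+5H$.*

**Lemma 6.** *If (3) holds, we can compute a feasible solution of cost at most $74\,\Gamma$ in polynomial time.*

**Theorem 7.** *There is a deterministic polynomial-time $74$-approximation algorithm for $k$-Median with Matroid Lower Bounds.*

*Proof.* Fix $\Gamma$. The inequalities (2) that can arise have polynomial encoding length, independently of the point from which they were derived. Let $K_\Gamma$ be the polytope defined by $(P)$ and all these inequalities. By Lemma 2, it is non-empty if $\Gamma\ge\mathtt{OPT}$.

We run the ellipsoid method [10] on $K_\Gamma$. For each queried point we either return a violated inequality or stop with the solution of Lemma 6. In polynomial time we thus find a solution of cost at most $74\,\Gamma$ or conclude that $\mathtt{OPT}>\Gamma$. Binary search yields a successful $\Gamma$ such that $\Gamma=0$ or the run for $\Gamma-1$ fails. Then $\Gamma\le\mathtt{OPT}$. $\square$

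### 2.1 Validity of the inequality.

We use two standard consequences of the greedy algorithm [19]. Fix weights $w$ on $X$.

- **(G1)** A base of minimum weight for $w$ also has minimum weight for $\varphi\circ w$, for every non-decreasing function $\varphi$.
- **(G2)** An independent set of minimum weight among the independent sets of its size is contained in a base of minimum weight.

For *prices* $\alpha\in\mathbb R_{\ge0}^X$, a representative $i$, and $r\in[0,\infty]$, define
$$w_i(j):=d(i,j)+\alpha_j,\qquad \beta_i(r):=\min_{B\text{ base}}\ \sum_{j\in B}\min\{w_i(j),r\}.$$
Every independent set extends to a base. Hence, for finite $r$, the value $\beta_i(r)$ is the minimum of $w_i(I)+r(L-|I|)$ over all independent sets $I$.

**Lemma 8.** *The following statements hold.*

1. *There are prices with $\sum_{i\in R}\kappa_i=\sum_{i\in R}\beta_i(\rho(i))-\alpha(X)$.*
2. *Let $R'\subseteq R$, and suppose that $\sum_{i\in R'}\beta_i(\infty)-\alpha(X)\le V<\infty$ for all prices. Then there are pairwise disjoint bases $B_i$, $i\in R'$, with $\sum_id(i,B_i)\le V$, and we can compute them in polynomial time.*

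*Proof.* Consider two matroids on $R\times X$: the direct sum of copies of $M$, and the partition matroid that allows each client once. Their common independent sets are the families of pairwise disjoint independent sets. By Edmonds' theorem [8], the intersection of two matroid polytopes is integral. So is its face on which each $i\in R'$ receives $L$ elements and the other representatives receive none.

Both statements now follow from LP duality, with multipliers $\alpha_j$ for the constraints that each client is used at most once. In part 2 the face is non-empty, since otherwise the dual would be unbounded. We find the bases by weighted matroid intersection [19]. $\square$

Note that Lemma 8 holds for arbitrary non-negative costs in place of $d$.

For $T\subseteq R$, let $\tau(j):=\min_{u\in T}d(j,u)$, with $\tau\equiv\infty$ if $T=\emptyset$. The next lemma says that the gain from closing $T$ is bounded by the cost of the representatives near $T$.

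**Lemma 9.** *Let $T\subseteq R$, and let $B_i$, $i\in R\setminus T$, be pairwise disjoint bases. Then*
$$\sum_{i\in R\setminus T}d(i,B_i)\ \ge\ \sum_{i\in R}\kappa_i-2\sum_{i\in R:\,\tau(i)<\rho(i)}\kappa_i.$$

*Proof.* Take the prices from Lemma 8(1). We have $\beta_i(\rho(i))\le\kappa_i+\alpha(I_i)$ for each $i$, and $\sum_i\alpha(I_i)\le\alpha(X)$. Hence all these inequalities are tight. In particular, $\alpha$ vanishes outside $\bigcup_iI_i$, and $I_i$ has minimum $w_i$-weight among the independent sets of its size.

Let $\alpha'_j:=\min\{\alpha_j,\tau(j)\}$. Since $|\tau(i)-\tau(j)|\le d(i,j)$, we have $d(i,j)+\alpha'_j\ge\min\{w_i(j),\tau(i)\}$. Also, $\beta_i(\tau(i))=0$ for $i\in T$. Therefore,
$$\sum_{i\in R\setminus T}d(i,B_i)\ \ge\ \sum_{i\in R\setminus T}\big(d(i,B_i)+\alpha'(B_i)\big)-\alpha'(X)\ \ge\ \sum_{i\in R}\big(\beta_i(\tau(i))-\alpha'(I_i)\big).$$

If $\tau(i)\ge\rho(i)$, the term of $i$ is at least $\beta_i(\rho(i))-\alpha(I_i)=\kappa_i$. For every other $i$, (G1) and (G2) give
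$$\beta_i(\tau(i))\ \ge\ \sum_{j\in I_i}\min\{\alpha_j,\tau(i)\}\ \ge\ \alpha'(I_i)-d(i,I_i),$$
so its term is at least $-\kappa_i$. $\square$

*Proof of Lemma 2.* Consider an integral point with assignment $\sigma$, and let $T:=\{i\in R:\sigma(i)\notin F_i\}$. At this point, $\delta$ is the incidence vector of $T$.

For $i\in R\setminus T$, let $B_i$ be the base marked at $\sigma(i)$. These centers are distinct, so the bases are disjoint. We have $d(i,B_i)\le d(\sigma(i),B_i)+L\,d(i,\sigma(i))$, and hence $\sum_i d(i,B_i)\le H$. If $\tau(i)<\rho(i)$, then the inner sum in (2) is at least $1$. Thus Lemma 9 implies (2). $\square$

### 2.2 Computing a structured closing.

*Proof of Lemma 4.* For $i\in R$, let $A_i:=\{u\in R:d(i,u)\le\rho(i)\}$, so that $\delta(A_i)\ge1/4$. We scan $R$ by non-decreasing $\rho$. We make $i$ a *leader* if $A_i$ is disjoint from the sets of all previous leaders. A leader follows itself. Every other $i$ follows a previous leader $\ell$ with $A_i\cap A_\ell\neq\emptyset$. So each $i$ follows a leader $\ell$ with
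$$\rho(\ell)\le\rho(i)\qquad\text{and}\qquad d(i,\ell)\le2\rho(i).$$

We sort the followers of $\ell$ by their distance to $\ell$ and cut the list greedily into maximal *blocks* of $\delta$-value at most $1$. Every block except the last has $\delta$-value at least $10/11$.

Each block $Y$ gets a set $N(Y)$ of *candidates*. For the first block this is $A_\ell$, and for every other block it is the preceding block. Let $i\in Y$ and $u\in N(Y)$. In the first case $d(i,u)\le3\rho(i)$, and in the second case $d(i,u)\le2d(i,\ell)\le4\rho(i)$.

Independently of the blocks, we partition $R$ into *groups* by repeatedly pairing the two closest unpaired representatives. At most one group is a singleton.

We now form a bipartite multigraph on the blocks and the groups. For each block $Y$ and each $u\in N(Y)$, it has an edge of cost $n_u\Delta_u$ from $Y$ to the group of $u$. Give this edge the value $\delta_u/\delta(N(Y))$. Each $u$ lies in one block and in at most one set $A_\ell$ of a leader. So its edges have total value at most $(4+1.1)\delta_u<1/2$.

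Thus we have a fractional matching that covers all blocks. Its cost is at most $5.1\sum_u\delta_un_u\Delta_u\le10.2\,\Gamma$. Since the bipartite matching polytope is integral, we can compute a matching of no larger cost that covers all blocks. Let $T$ be the set of chosen candidates, and let $t(i)$ be the candidate chosen for the block of $i$. Each $u\in T$ is chosen by one block, so SC1, SC2, and SC4 hold.

For SC3, let $u\in T$, and let $u'$ be a representative at distance $\Delta_u$ from $u$. The first pair that contains $u$ or $u'$ has length at most $\Delta_u$. Both its members are within distance $2\Delta_u$ of $u$, and at most one of them lies in $T$. $\square$

### 2.3 Computing a feasible solution.

*Proof of Lemma 5.* We verify the condition of Lemma 8(2). Fix arbitrary prices $\alpha$, and let
$$\gamma_i:=\min_{B\text{ base}}\sum_{j\in B}\big(w_i(j)-4\rho(i)\big)^+.$$
By (G1), $\beta_i(\infty)=\beta_i(4\rho(i))+\gamma_i$. By SC1, $(w_i(j)-4\rho(i))^+\le w_{t(i)}(j)$ for all $j$, so $\gamma_i\le\beta_{t(i)}(\infty)$. Together with SC2, this gives $\sum_i\delta_i\gamma_i\le\sum_{u\in T}\beta_u(\infty)$. Hence
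$$\sum_{i\in R\setminus T}\beta_i(\infty)\ \le\ \sum_{i\in R}\beta_i(4\rho(i))+\sum_{i\in R}(1-\delta_i)\gamma_i.\tag{4}$$

We split the prices into $\alpha'_j:=\min\{\alpha_j,4\rho(j)\}$ and $\alpha''_j:=\alpha_j-\alpha'_j$. For all $i\in R$ and $j\in X$,
$$\min\{w_i(j),4\rho(i)\}\le4d(i,j)+\alpha'_j,\qquad\big(w_i(j)-4\rho(i)\big)^+\le5d(i,j)+\alpha''_j.\tag{5}$$
The first inequality is clear if $\alpha'_j=\alpha_j$. Otherwise $\alpha'_j=4\rho(j)\ge4\rho(i)-4d(i,j)$ by (1). The second holds because $\alpha'_j\le4\rho(j)\le4\rho(i)+4d(i,j)$.

Extend $I_i$ to a base. The first inequality in (5) gives
$$\beta_i(4\rho(i))\le4\kappa_i+\alpha'(I_i).$$
Since $b_i\in(1-\delta_i)Q$, the second gives
$$(1-\delta_i)\gamma_i\le\sum_jb_{ij}\big(5d(i,j)+\alpha''_j\big).$$
The sets $I_i$ are disjoint, and $\sum_ib_{ij}\le1$. So the right-hand side of (4) is at most
$$4\sum_i\kappa_i+\alpha'(X)+5H+\alpha''(X)=4\sum_i\kappa_i+5H+\alpha(X).\qquad\square$$

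*Proof of Lemma 6.* Suppose first that $\delta(R)<1/4$. Then we set $T:=\emptyset$. We have $\sum_i\kappa_i\le2H<5\Gamma+1$, so every $I_i$ is a base, and we set $B_i:=I_i$. Lemma 1 gives $|R|\le k$, since $|R|$ is an integer.

Otherwise, we take $T$ from Lemma 4 and the bases from Lemma 5. By SC2 we have $|T|\ge\delta(R)$, so $|R\setminus T|\le k$. In both cases, (3) gives
$$\sum_id(i,B_i)\le13H\le27.24\,\Gamma.$$

We form a cluster $C_i$ for each $i\in R\setminus T$. It contains $B_i$, and every client in no base joins its nearest point of $R\setminus T$. By SC3 and SC4, the latter clients have total distance at most
$$\sum_j22c_j+\sum_{u\in T}2n_u\Delta_u\le42.4\,\Gamma.$$
Hence $W:=\sum_id(i,C_i)\le69.64\,\Gamma$.

For $C_i$ we open the center $f\in F_i$ that minimizes $o_f+|C_i|\,d(i,f)$. These centers are distinct. Averaging with the weights $x_{fi}/(1-\delta_i)$ and using Lemma 1 shows that the minimum is at most
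$$1.1\sum_{f\in F_i}o_fy_f+|C_i|\,c_i\ \le\ 1.1\sum_{f\in F_i}o_fy_f+\sum_{j\in C_i}\Big(c_j+\frac{d(i,j)}{22}\Big).$$
Thus the total cost is at most $\frac{23}{22}W+1.1\,\Gamma\le74\,\Gamma$. $\square$

## 3 $O(1)$-approximation algorithm for $k$-means and higher powers.

Fix an integer exponent $p\ge1$ and let $D:=d^p$. The constants in this section depend only on $p$. We use the relaxed triangle inequality $D(a,c)\le2^p(D(a,b)+D(b,c))$.

**Representatives.** We replace $d$ by $D$ in $(P)$ and in the definitions of $c_j$, $\kappa_i$, and $w_i$. A representative $i$ may represent $j$ if $D(i,j)\le\theta c_j$, where $\theta:=16\cdot4^p$. We define $\Delta_i$, $F_i$, and $\delta_i$ as before, using $d$, and set
$$H:=2^p\Big(\sum_{f,j}D(f,j)z_{fj}+L\sum_{i\in R}\sum_{f\in F_i}D(i,f)x_{fi}\Big).$$
The proof of Lemma 1 now gives $|R|\le k+\delta(R)$, part 2 with $D$ in place of $d$, and
$$\delta_i\le\tfrac1{16},\qquad\sum_i\delta_in_i\Delta_i^p\le2^p\Gamma\quad(\text{if }|R|\ge2),\qquad c_i\le2^p\Big(c_j+\frac{D(i,j)}\theta\Big).$$
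It follows that $\sum_{i,j}D(i,j)b_{ij}\le H\le(2^p+4^p)\Gamma+H/16$. Hence $H\le3\cdot4^p\,\Gamma$.

**Penalties.** Let $e$ be the shortest-path metric of the complete graph on $R$ with edge lengths $D/2^p$. We extend $e$ to $X$ by identifying each client $j$ with a representative $\nu(j)$ that is nearest to it under $d$. Since $d(i,\nu(j))\le2d(i,j)$, we have
$$e(i,j)\le D(i,j)\qquad\text{for all }i\in R,\ j\in X.\tag{6}$$
We use $e$ instead of $d$ in the definitions of $\rho$ and $\tau$ and in the range of the inner sum in (2). If $\delta(R)<1/4$, we set $\rho\equiv6\cdot4^p\,\Gamma+1$.

The proof of Lemma 9 used the metric only to bound $|\tau(i)-\tau(j)|$ by the cost of the pair $(i,j)$. This still holds by (6). So Lemma 9 holds for $D$, and the factor $2^p$ in $H$ makes the proof of Lemma 2 go through. We may therefore assume (3). The case $\delta(R)<1/4$ is handled as before, so let $\delta(R)\ge1/4$.

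**Closing.** We choose the leaders and the sets $A_\ell$ as in Subsection 2.2, using $e$. Then we take a shortest-path forest rooted at the leaders. Let $i$ have depth $h(i)$ in the tree of $\ell$. Then $h(i)\le2\rho(i)$ and $0<\rho(\ell)\le\rho(i)+h(i)\le3\rho(i)$.

The *class* $s(i)$ is the least integer $s\ge0$ with $h(i)\le2^s\rho(\ell)$. Hence
$$2^{s(i)}\rho(\ell)\le4\rho(i).\tag{7}$$
We sort each tree by class, breaking ties by depth-first preorder. We cut the list greedily into maximal blocks of $\delta$-value at most $1/2$.

The candidates, the groups, and the matching are as before, with edge costs $n_u\Delta_u^p$. Every candidate set has $\delta$-value at least $1/4$, so the edges of $u$ have total value at most $8\delta_u\le1/2$. We obtain $T$ and $t$ that satisfy SC3 and
$$\delta(t^{-1}(u))\le\tfrac12\quad\text{for all }u\in T,\qquad\sum_{u\in T}n_u\Delta_u^p=O(\Gamma).\tag{8}$$
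The next lemma replaces SC1. It is used only in the analysis.

**Lemma 10.** *For every $i\in R$ there is a random sequence $P_i$ of representatives that starts at $i$ and ends at $t(i)$, such that*

1. *the sum of $D$ over the steps of $P_i$ is always $O(\rho(i))$, and*
2. *$\sum_i\delta_i\,\mathbb E[\text{number of steps of }P_i\text{ that end at }v]\le13$ for every $v\in R$.*

*Proof.* Let $i$ lie in the tree of $\ell$. If $i$ is in the first block, let $u:=\ell$. Otherwise, let $u:=t(i)$. In both cases $s(u)\le s(i)$.

Take the tree path from $i$ to $u$, and let $a$ be its top vertex. We keep $i$ and $u$, and we drop $a$ unless it is one of them. We keep every other vertex $v$ independently with probability $\pi_v:=(s(i)-s(v)+1)^{-2}$. If $i$ is in the first block, we append a shortest path from $\ell$ to $t(i)$. This path stays in $A_\ell$ and has $D$-length at most $2^p\rho(\ell)$.

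*Length.* Dropping $a$ increases the $D$-length by a factor of at most $2^p$, so we analyze the sequence with $a$ kept. Consider one of the two branches, from the bottom upwards. If a step replaces edges of $d$-lengths $d_1,\dots,d_m$, in this order, then Hölder's inequality bounds its $D$-length by
$$\Big(\sum_{N=1}^md_N\Big)^p\le\Big(\sum_{N=1}^m N^{-2}\Big)^{p-1}\sum_{N=1}^mN^{2(p-1)}d_N^p\le2^p\sum_{N=1}^mN^{2p}d_N^p.$$

Consider the edge from $v$ to its parent. The vertex $v$ and all vertices below it on the branch are each kept with probability at least $\pi_v$. So the position $N$ of this edge in its step is dominated by a geometric random variable, and
$$\mathbb E[N^{2p}]=O\big((s(i)-s(v)+1)^{4p}\big).$$
The edges of the branch whose lower endpoint has class $s$ have total $D$-length at most $2^p2^s\rho(\ell)$. By (7), the expected $D$-length is therefore
$$O\Big(\sum_{q\ge0}(q+1)^{4p}\,2^{s(i)-q}\rho(\ell)\Big)=O(\rho(i)).$$
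We condition on the event that the length is at most twice this bound. This proves part 1. By Markov's inequality, each $v$ is now kept with probability at most $2\pi_v$.

*Congestion.* Fix $v$. Visits to $v$ as the endpoint $t(i)$ contribute at most $1/2$ by (8). Visits as a vertex of an appended path, including its first vertex $\ell$, contribute at most $1/2$, because the sets $A_\ell$ are disjoint.

In every other visit, exactly one of $i$ and $u$ is a descendant of $v$. Fix a class $s\ge s(v)$. It forms an interval of the sorted list, and its descendants of $v$ form a subinterval. Suppose that $i$ has class $s$ and is not in the first block. Then the start of the interval or one of the two ends of the subinterval lies between $u$ and $i$.

Since $u$ and $i$ lie in consecutive blocks, each of these three positions accounts for at most two blocks. Including the first block, the relevant $i$ of class $s$ lie in at most seven blocks. They contribute at most $\frac72\cdot2\,(s-s(v)+1)^{-2}$. The sum over all $s$ is less than $12$. $\square$

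**Theorem 11.** *For every fixed integer $p\ge1$, there is a deterministic polynomial-time $O(1)$-approximation algorithm for $k$-Median with Matroid Lower Bounds and exponent $p$.*

*Proof.* We first prove the analogue of Lemma 5. Fix prices $\alpha$. For $v\in R$, let $B^\alpha_v$ be a base of minimum $w_v$-weight, and define
$$g_v:=D(v,B^\alpha_v),\qquad\gamma_v(r):=\sum_{j\in B^\alpha_v}(w_v(j)-r)^+.$$
By (G1), no other base gives a smaller sum in the definition of $\gamma_v(r)$.

There is a constant $C$ with $(a+b)^p\le Ca^p+\frac{27}{26}b^p$ for all $a,b\ge0$. Hence $w_v(j)\le w_{v'}(j)+D(v',j)/26+C\,D(v,v')$. Using the base $B^\alpha_{v'}$ for $v$, we get
$$\gamma_v\big(r+C\,D(v,v')\big)\le\gamma_{v'}(r)+g_{v'}/26.$$

We apply this inequality backwards along $P_i$, starting from $\gamma_{t(i)}(0)=\beta_{t(i)}(\infty)$. By Lemma 10 and (8), there is a constant $K\ge1$ with
$$\sum_{i\in R}\delta_i\,\gamma_i(K\rho(i))\ \le\ \frac12\sum_{u\in T}\beta_u(\infty)+\frac12\sum_{v\in R}g_v\ \le\ \sum_{u\in T}\beta_u(\infty)+\frac12\sum_{v\in R\setminus T}g_v.$$
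The last step uses $g_u\le\beta_u(\infty)$. Since $\beta_i(\infty)=\beta_i(K\rho(i))+\gamma_i(K\rho(i))$, we obtain
$$\sum_{i\in R\setminus T}\Big(\beta_i(\infty)-\frac{g_i}2\Big)\ \le\ \sum_{i\in R}\beta_i(K\rho(i))+\sum_{i\in R}(1-\delta_i)\,\gamma_i(K\rho(i)).$$

By (6), the inequalities (5) hold with $D$, $K$, and $K+1$ in place of $d$, $4$, and $5$, if we split the prices at $K\rho(j)$. As in the proof of Lemma 5, the right-hand side is then at most
$$K\sum_i\kappa_i+(K+1)H+\alpha(X)=O(\Gamma)+\alpha(X).$$
The term of $i$ on the left is the weight of the base $B^\alpha_i$ under $D(i,j)/2+\alpha_j$. So Lemma 8(2), applied with the costs $D/2$, yields pairwise disjoint bases for $R\setminus T$ of total $D$-cost $O(\Gamma)$.

We finish as in Lemma 6. By (8), $|R\setminus T|\le k$. A client $j$ represented by $u$ reaches $R\setminus T$ at cost at most $\theta c_j$ if $u\notin T$, and at most $2^p(\theta c_j+(2\Delta_u)^p)$ if $u\in T$. By (8), these costs sum to $O(\Gamma)$.

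For each cluster $C_i$ we open the center $f\in F_i$ that minimizes $o_f+|C_i|\,D(i,f)$. By averaging and the bound on $c_i$, these minima sum to $O(\Gamma)$. The relaxed triangle inequality bounds the total cost by $O(\Gamma)$. The ellipsoid method and the search for $\Gamma$ are as in Theorem 7. $\square$

## Appendix A. Barriers to more general settings

The sum-of-radii algorithm in [4] also handles center-dependent color bounds, weighted clients, and outliers. We examine each of these features for $k$-median. All opening costs below are zero.

**Theorem 12.** *For every $\epsilon>0$, it is $\mathsf{NP}$-hard to approximate $k$-median within a factor of $|X|^{1-\epsilon}$ in each of the following settings:*

1. *every center has its own lower bound in $\{0,1\}$ for each color;*
2. *clients have non-negative weights, which do not enter the objective, and every cluster needs weight at least a common bound.*

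*Proof.* Both reductions use a star with $q$ leaves and unit edge lengths, and $k=q$. All centers lie at leaves. Each leaf holds $N$ clients that count towards no lower bound. A solution that opens no center at some leaf costs at least $2N$.

For part 1, take an instance of 3-Dimensional Matching on sets $A,B,C$ of size $q$. The leaves are the elements of $A$. The hub holds one client for each element of $B\cup C$, each with its own color. For a triple $(a,b,c)$, we place a center at $a$ that requires the colors $b$ and $c$. We can open a center at every leaf exactly if there is a perfect matching, and then the optimum is $2q$.

For part 2, take an instance of 3-Partition with $3q$ numbers of total value $qV$. The hub holds one client of the corresponding weight for each number. Each leaf has one center, and the bound is $V$. We can open all centers exactly if the partition exists, and then the optimum is $3q$.

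Choosing $N$ as a sufficiently large polynomial in $q$ gives the claimed gap. $\square$

In *uniform capacitated $k$-median*, we open at most $k_0$ facilities from a set $F_0$ to serve a set $X_0$ of clients. Each facility serves at most $U\le|X_0|$ clients. We know of no constant-factor approximation for this problem that respects both $k_0$ and $U$; see [15] for one that exceeds $k_0$ slightly.

**Theorem 13.** *Let $\lambda\ge1$ be a constant. Suppose that $k$-Median with Matroid Lower Bounds has a polynomial-time $\lambda$-approximation when up to $m$ clients may be discarded, even just for two colors. Then uniform capacitated $k$-median has a polynomial-time $\lambda$-approximation on instances in which the distances between distinct elements of $F_0\sqcup X_0$ are positive, polynomially bounded integers.*

*Proof.* Let $\mathtt{OPT}_0$ be the optimum of a feasible capacitated instance. Let $Z\ge\lambda\,\mathtt{OPT}_0$ be a polynomially bounded integer, and set
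$$N:=k_0U+Z+1,\qquad m:=k_0(N+U).$$
Every element of $F_0\sqcup X_0$ becomes a site with one center, and $k$ is the number of sites. A site in $F_0$ holds $N$ blue and $U$ red clients. A site in $X_0$ holds $(k_0+1)N$ blue and $U-1$ red clients. Every cluster needs $U$ red clients.

Given an optimal capacitated solution, we close exactly the sites of its facilities. Each of them sends one red client to every site that it serves, and we discard its other clients. This solution is feasible and costs $\mathtt{OPT}_0$.

Conversely, in a solution of cost at most $Z$, at most $Z$ clients are served away from their site. Since $(k_0+1)N-Z>m$, all sites in $X_0$ are open and at most $k_0$ sites in $F_0$ are closed.

Consider the flow formed by the served red clients. Its net inflow is at least $1$ at each site in $X_0$, at least $0$ at each open site in $F_0$, and at least $-U$ at each closed site. We decompose it into paths and cycles, and pick one path that ends at each site in $X_0$. These paths start at closed sites, at most $U$ at each. By the triangle inequality, they define a capacitated solution of no larger cost. $\square$
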